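# Bayesian Inverse Reinforcement Learning from Experts with Unknown Limitations

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) needs a model of how the expert turns rewards into behaviour, and without assumptions this model cannot be learned together with the reward. We show that a correct prior on rewards can largely replace it. Our experts maximize reward minus an unknown cost, which may be any function of their behaviour. Suppose the reward is drawn from a known Gaussian prior of variance $\sigma^2$, independently of the cost, and one complete behaviour, such as a policy, is observed. Then ignorance of the cost raises the total squared error of the posterior mean by at most $4\sigma^2$ times the entropy of the cost, whatever the dynamics and the number of states. This is tight up to a constant, and it fails if any other decision rule is added to the class of noiseless experts. We prove weaker bounds for all log-concave priors, and related results for nearly complete policies and for an unknown discount factor.

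## 1 Introduction

This paper studies IRL when the model of the expert is missing. **Determine** the expert's reward function. **Given** 1) the expert's behaviour; 2) the dynamics; 3) a prior over rewards; but not the constraints, habits and effort costs that shaped the behaviour.

A person who never goes upstairs may dislike what is there, or may be unable to climb. [Ramachandran and Amir, 2007] introduced Bayesian IRL so that prior knowledge could resolve ambiguity about rewards and so that the expert could be fallible. However, their learner must be told how the expert errs. [Armstrong and Mindermann, 2018] showed that if the expert's planner is unknown then every reward is compatible with every policy. They argued that Occam's razor does not help, and asked for minimal assumptions that would.

We give one answer. We assume that the reward is drawn from a known log-concave prior, and that the expert maximizes reward minus a cost that is independent of the reward. Every reward is still compatible with every policy, since the cost might forbid all other policies. Nevertheless, when the cost is simple relative to the number $N$ of states, a learner who does not know it does almost as well as one who does.

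Let $\Delta$ be the difference between their expected squared errors, summed over all states, and let $\sigma^2$ bound the prior variance in every direction. The trivial bound is $\Delta\le\sigma^2N$, and assuming a wrong cost can cause an error of that order. For a fully observed behaviour we prove the following.

1. If the cost is one of $K$ arbitrary candidates, then $\Delta\le4\sigma^2\log K$ for Gaussian priors and $\Delta=O(\sigma^2\sqrt{N\log K})$ for uniform and Laplacian priors. For fixed $K$ and $\sigma$, $\Delta/N\to0$ uniformly over log-concave priors. For costs with $d$ linear parameters under a log-concave prior, $d$ replaces $\log K$.
2. For Gaussian priors, Occam's razor succeeds if the description length of the cost is charged twice. Charging it once can fail.
3. The class of noiseless experts is maximal. Any other decision rule is indistinguishable from some member of the class, yet implies different rewards.

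These results need only one draw of the reward. They do not need training tasks with known rewards, or an expert who is close to optimal.

Section 2 collects standard facts and section 3 gives the model. Section 4 treats reward learning and apprenticeship learning. Section 5 considers incomplete policies and unknown discounting. Sections 6, 7 and 8 present limits, related work and conclusions.

## 2 Preliminaries

A finite *Markov Decision Process* (MDP) $(S,A,T,\gamma)$ has $N\ge2$ states. We write $T_{s,a}$ for the vector of next-state probabilities and $T^\pi$ for the transition matrix of a policy $\pi$. A *reward function* is a vector $R\in\mathbb R^N$, and the value of $\pi$ is $V^\pi(R)=(I-\gamma T^\pi)^{-1}R$.

The norm $|\cdot|$ is Euclidean, logarithms are natural, and $C$ denotes universal constants. We write $H$ for entropy, $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. Gibbs' inequality will be used in two forms:

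$$h(X)+E\,g(X)\le\log\int e^{g},\qquad E_Q\,g\le \mathrm{KL}(Q\|P)+\log E_P\,e^{g}.\tag{1}$$

The first is an equality when $X$ has density proportional to $e^g$. A density $e^{-F}$ is *log-concave* if $F$ is convex, with the value $+\infty$ allowed. Such a density is bounded and has finite moments and entropy.

**Lemma 1** (Displacement convexity). *Take two densities on $\mathbb R^n$ with finite second moments and entropies, and let $(X,X')$ be the coupling of them that minimizes $E|X-X'|^2$. Then*

$$h\left(\tfrac{X+X'}2\right)\ge\tfrac12h(X)+\tfrac12h(X').$$

*Proof.* See [McCann, 1997]. The coupling depends measurably on the two laws [Villani, 2009, Corollary 5.22]. □

**Lemma 2.** *Let $X\in\mathbb R^N$ be log-concave with covariance at most $\sigma^2I$. Let $Z=f(X)-Ef(X)$, where $f$ is 1-Lipschitz.*

1. *Each coordinate of $X$ has fourth central moment at most $C\sigma^4$.*
2. *For $\tau=C\sigma\sqrt{\log N}$, we have $EZ^2\le\tau^2$ and $Ee^{Z/\tau}\le3$.*
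3. *If $X$ is standard Gaussian, then $\Pr(Z^2>t)\le2e^{-t/2}$.*

*Proof.* For part 1 see [Borell, 1974]. Part 2 is the Poincaré inequality of [Klartag, 2023] together with its consequence in [Bobkov and Ledoux, 1997]. For part 3 see [Ledoux, 2001]. □

## 3 Bayesian IRL with Unknown Limitations

### 3.1 Evidence from the Expert

Let $B$ be a finite ordered set of *behaviours*. Each $b\in B$ has a known vector $\mu_b\in\mathbb R^N$ of expected discounted visits, so it earns $R\cdot\mu_b$. A behaviour could be a complete policy, as in [Ng and Russell, 2000], or a finite trajectory in a deterministic MDP. It could also be a list of these from several environments, with the visit vectors added.

A *cost* is any function $c:B\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. A *limited expert* with cost $c$ chooses $b$ with probability

$$L(b\mid R,c)=\frac{e^{\alpha(R\cdot\mu_b-c(b))}}{\sum_{b'}e^{\alpha(R\cdot\mu_{b'}-c(b'))}},$$

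where $\alpha\in(0,\infty]$ is known. The value $\alpha=\infty$ denotes the *noiseless* expert, who chooses the first maximizer of $R\cdot\mu_b-c(b)$. The learner observes the chosen behaviour $O$.

The cost need not be a sum over states. It can forbid actions, reward a habit, penalize complicated policies, or confine the expert to the policies that a small program can express. The last case is bounded optimality in the sense of [Russell and Subramanian, 1995].

The property of these experts that we need is

$$L\left(b\,\Big|\,\tfrac{R+R'}2,\tfrac{c+c'}2\right)\ge\sqrt{L(b\mid R,c)\,L(b\mid R',c')}\tag{2}$$

whenever the right side is positive. For finite $\alpha$, apply Cauchy–Schwarz to the denominators. For $\alpha=\infty$, the first maximizer of two functions is also the first maximizer of their average.

### 3.2 Priors

The reward is drawn from a known log-concave prior $P$ with density $e^{-F}$. We attach a function $\omega$ to each of three kinds of prior. If several apply, any may be used.

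1. If $F(x)-|x|^2/(2\sigma^2)$ is convex, put $\omega(D)=4\sigma^2D$. This includes Gaussians with covariance at most $\sigma^2I$ and their restrictions to convex sets.
2. If the coordinates are independent with variances at most $\sigma^2$, put $\omega(D)=C\sigma^2\sqrt{ND}$. This includes uniform and Laplacian priors.
3. If the covariance is at most $\sigma^2I$, put $\omega(D)=C\sigma^2\sqrt{N\log N}\,(1+D)$.

Averaging two very different draws from such a prior must destroy entropy.

**Lemma 3.** *Let $R$ and $R'$ both have law $P$, and let $M=(R+R')/2$. If $h(M)\ge h(R)-D$, then $E|R-R'|^2\le2\omega(D)$.*

*Proof.* We may assume $ER=0$. Put $\kappa=1/\sigma^2$ for the first kind of prior and $\kappa=0$ otherwise. By convexity,

$$F(M)\le\tfrac12F(R)+\tfrac12F(R')-\tfrac\kappa8|R-R'|^2 .$$

Since $EF(R)=EF(R')=h(R)$, the law $Q$ of $M$ satisfies

$$0\le\mathrm{KL}(Q\|P)=EF(M)-h(M)\le D-\tfrac\kappa8E|R-R'|^2 .$$

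This settles the first kind. For the others we use $\mathrm{KL}(Q\|P)\le D$ and the identity $E|R-R'|^2=4(x^2-y^2)$, where $x^2=E|R|^2$ and $y^2=E|M|^2$.

For the second kind, let $q=\sum_sER(s)^4\le C\sigma^4N$. Independence and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give

$$\log Ee^{\lambda(x^2-|R|^2)}\le\lambda^2q/2\qquad(\lambda>0).$$

By (1), $x^2-y^2\le D/\lambda+\lambda q/2$. The infimum over $\lambda$ is $\sqrt{2qD}$.

For the third kind, apply Lemma 2 to $f=-|\cdot|$. Its variance bound gives $E|R|\ge x-\tau$. Its exponential bound and (1) give $y\ge E|M|\ge E|R|-\tau(D+\log3)$. Hence

$$x^2-y^2\le2x(x-y)\le2\sigma\sqrt N\,\tau(D+3).\qquad□$$

## 4 Inference

Let the expert's cost be $c_\theta$, where $\theta$ is drawn from a known distribution independently of $R$. A learner who is told $\theta$ estimates the reward by $m_\theta=E[R\mid O,\theta]$. Our learner uses $m=E[R\mid O]$. The *price of ignorance* is

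$$\Delta=E|R-m|^2-E|R-m_\theta|^2=E|m_\theta-m|^2 .$$

We bound it by comparing two explanations of the same evidence. Call $(R',\theta')$ a *twin* of $(R,\theta)$ if

- given $O$, the variables $\theta$ and $\theta'$ are independent and identically distributed;
- given $(O,\theta,\theta')$, the reward $R$ has the posterior law for $(O,\theta)$, and $R'$ has the posterior law for $(O,\theta')$.

We are free to choose the coupling of $R$ and $R'$. For any twin, $(R',\theta',O)$ has the same law as $(R,\theta,O)$, and Jensen's inequality gives

$$2\Delta=E|m_\theta-m_{\theta'}|^2\le E|R-R'|^2.\tag{3}$$

So by Lemma 3, a twin whose midpoint $M=(R+R')/2$ has $h(M)\ge h(R)-D$ proves that $\Delta\le\omega(D)$.

### 4.1 Reward Learning

**Theorem 1.** *Let the prior be log-concave and let $O$ be the behaviour of a limited expert with cost $c_\theta$.*

1. *If $\theta$ takes finitely many values, then $\Delta\le\omega(I(\theta;O))\le\omega(H(\theta))$.*
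2. *If $c_\theta=c_0+\sum_{j=1}^d\theta_j\psi_j$ for functions $\psi_j:B\to\mathbb R$, and $\theta$ has a log-concave density on $\mathbb R^d$, then $\Delta\le\omega(d\log2)$.*

*Proof.* Build a twin by coupling the two posteriors as in Lemma 1, and let $\bar c=(c_\theta+c_{\theta'})/2$. Averaging Lemma 1 over $(O,\theta,\theta')$ gives

$$h(M\mid O,\theta,\theta')\ge h(R\mid O,\theta).\tag{4}$$

Taking logarithms and expectations in (2) gives

$$-E\log L(O\mid M,\bar c)\le H(O\mid R,\theta).\tag{5}$$

For part 1, cross-entropy is at least entropy, so (5) implies $H(O\mid M,\theta,\theta')\le H(O\mid R,\theta)$. The chain rule gives

$$\begin{aligned}h(M\mid\theta,\theta')&=h(M\mid O,\theta,\theta')+H(O\mid\theta,\theta')-H(O\mid M,\theta,\theta'),\\ h(R\mid\theta)&=h(R\mid O,\theta)+H(O\mid\theta)-H(O\mid R,\theta).\end{aligned}$$

Subtract, and use (4) and $h(R\mid\theta)=h(R)$:

$$h(M)\ge h(M\mid\theta,\theta')\ge h(R)-I(O;\theta'\mid\theta).$$

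Since $\theta$ and $\theta'$ are independent given $O$,

$$I(O;\theta'\mid\theta)=H(\theta'\mid\theta)-H(\theta'\mid O)\le I(\theta;O).$$

Lemma 3 and (3) finish this part.

For part 2, let $\bar\theta=(\theta+\theta')/2$, so that $\bar c=c_{\bar\theta}$. We have

$$h(\bar\theta\mid O)\ge h(\bar\theta\mid O,\theta')=h(\theta\mid O)-d\log2 .$$

Also $h(M\mid O,\bar\theta)\ge h(R\mid O,\theta)$ by (4), and $I(O;M,\bar\theta)\ge I(O;R,\theta)$ by (5). Adding these three inequalities yields

$$h(M)+h(\bar\theta)\ge h(M,\bar\theta)\ge h(R)+h(\theta)-d\log2 .$$

If $w$ is the density of $\theta$, then $h(\bar\theta)\le-E\log w(\bar\theta)\le h(\theta)$ by (1) and log-concavity. Thus $h(M)\ge h(R)-d\log2$, and Lemma 3 and (3) apply again. □

For the first two kinds of prior, part 1 says that limitations about which the evidence reveals little also matter little. If it reveals nothing, they do not affect the posterior mean at all.

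Part 1 has a worst-case form. For any $K$ costs there is one estimator $\hat m(O)$ with $E[\,|\hat m-m_\theta|^2\mid\theta\,]\le\omega(\log K)$ for every $\theta$. This follows from the minimax theorem, because the risk is convex in $\hat m$ and each $\hat m(b)$ can be confined to the convex hull of the vectors $m_\theta(b)$.

In part 2 the bound does not depend on the size of the costs. By (2) the joint posterior of $(R,\theta)$ is log-concave, so standard samplers apply [Lovász and Vempala, 2007]. For example, suppose a noiseless expert chooses a policy for a uniform start state and pays for each action it takes. Then this posterior is the joint prior restricted to the polyhedron given by the $N|A|$ Bellman inequalities.

### 4.2 Occam's Razor

Now take countably many costs, with description lengths satisfying $\sum_\theta e^{-\ell(\theta)}\le1$. No distribution on $\theta$ is assumed. Let $p_\theta(b)=E_P\,L(b\mid R,c_\theta)$ and select

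$$\hat\theta\in\operatorname*{argmin}_\theta\ \big[\,2\ell(\theta)-\log p_\theta(O)\,\big].$$

**Theorem 2.** *For a prior of the first kind and a limited expert with any cost $c_{\theta^*}$ in the family,*

$$E\exp\left(\frac{|m_{\hat\theta}-m_{\theta^*}|^2}{8\sigma^2}\right)\le e^{\ell(\theta^*)}.$$

*In particular, $|m_{\hat\theta}-m_{\theta^*}|^2\le8\sigma^2(\ell(\theta^*)+\log(1/\delta))$ with probability at least $1-\delta$.*

*Proof.* Fix $\theta$ and a behaviour $b$ with $p_\theta(b)p_{\theta^*}(b)>0$. Couple the two posteriors given $b$ as in Lemma 1, obtaining $X,X'$ with midpoint $M$. Let $\bar c$ be the average of the two costs and $\bar p(b)=E_P\,L(b\mid R,\bar c)$. By (1),

$$\log\bar p(b)\ge h(M)-EF(M)+E\log L(b\mid M,\bar c).$$

The corresponding relations for $X$ and $X'$ are equalities. Apply Lemma 1, strong convexity of $F$, and (2) to the three terms respectively:

$$\log\bar p(b)\ge\tfrac12\log p_\theta(b)+\tfrac12\log p_{\theta^*}(b)+\frac{E|X-X'|^2}{8\sigma^2}.$$

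The last term is at least $e_\theta(b):=|m_\theta(b)-m_{\theta^*}(b)|^2/(8\sigma^2)$. Summing over such $b$,

$$\sum_b\sqrt{p_\theta(b)\,p_{\theta^*}(b)}\ \exp(e_\theta(b))\le1.\tag{6}$$

If $\theta$ is selected on observing $b$, then $\sqrt{p_{\theta^*}(b)}\le e^{\ell(\theta^*)-\ell(\theta)}\sqrt{p_\theta(b)}$. Group the behaviours by the selected $\theta$ and apply (6) to each group:

$$\sum_bp_{\theta^*}(b)\exp(e_{\hat\theta}(b))\le\sum_\theta e^{\ell(\theta^*)-\ell(\theta)}\le e^{\ell(\theta^*)}.$$

The last assertion is Markov's inequality. □

The prior need not be exact. If the reward really has law $Q$ while both learners use $P$, then (1) and Theorem 2 give

$$E|m_{\hat\theta}-m_{\theta^*}|^2\le8\sigma^2\big(\ell(\theta^*)+\mathrm{KL}(Q\|P)\big).$$

### 4.3 Apprenticeship Learning

The apprentice does not share the expert's limitations and may have different dynamics. Let it act in any MDP $(S,A',T',\gamma')$. Its *policy loss* is $V^*(s,R)-V^\pi(s,R)$ averaged over all states $s$. Let $\chi$ be the largest column sum of $(I-\gamma'T'^\pi)^{-1}$ over all policies.

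**Theorem 3.** *The expected policy loss of an optimal policy for $m$ exceeds that of any apprentice who sees $(O,\theta)$ by at most*

$$\sqrt{\frac{2\chi\Delta}{(1-\gamma')N}}.$$

*Proof.* The average value of $\pi$ is $R\cdot\nu_\pi$, where $\nu_\pi$ has entries in $[0,\chi/N]$ that sum to $1/(1-\gamma')$. Hence $|\nu_\pi-\nu_{\pi'}|^2\le2\chi/((1-\gamma')N)$ for any two policies.

By linearity, the best informed apprentice uses an optimal policy $\pi_\theta$ for $m_\theta$. If $\pi$ is optimal for $m$, the excess loss is

$$E[m_\theta\cdot(\nu_{\pi_\theta}-\nu_\pi)]\le E[(m_\theta-m)\cdot(\nu_{\pi_\theta}-\nu_\pi)].$$

Now apply Cauchy–Schwarz. □

In a planar gridworld with moves to neighbouring cells, $\chi\le\sum_t(2t+1)^2\gamma'^{\,t}\le8/(1-\gamma')^3$. With a Gaussian prior and $K$ candidate costs, the excess loss is therefore at most $8\sigma(1-\gamma')^{-2}\sqrt{(\log K)/N}$.

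## 5 Incomplete Policies and Unknown Discounting

Inequality (2) can fail when some actions are unobserved or the discount factor is unknown. In both cases we couple the twins in different coordinates.

### 5.1 Incomplete Policies

Let the expert pay $c_\theta(s,a)\in\mathbb R\cup\{+\infty\}$ for taking action $a$ in state $s$, with some action of finite cost in each state. Its values solve

$$V(s)=R(s)+\max_a\,[\gamma\,T_{s,a}\cdot V-c_\theta(s,a)],\tag{7}$$

and its policy $\pi$ takes the first maximizer. The evidence $O$ consists of a set $U$ of unobserved states and the actions of $\pi$ outside $U$. The set $U$ may depend on $R$ and $\theta$ in any way.

This covers trajectories of fixed length from given start states in a stochastic MDP. There $U$ is the set of unvisited states, and $O$ is a sufficient statistic.

**Theorem 4.** *Let the rewards be independent $\mathcal N(0,\sigma^2)$ variables, let $\theta$ be finite-valued and independent of them, and let $u=E|U|>0$. Then*

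$$\Delta\le4\sigma^2I(\theta;O)+20\,\sigma^2u\log\frac{eN}{(1-\gamma)u}.$$

*Proof.* Rescale so that $\sigma=1$. Put $\Lambda=u\log(eN/u)$ and $\Lambda'=u\log(1/(1-\gamma))$. Subadditivity and concavity of entropy give $H(U)\le\Lambda$.

Define $Y(s)=(1-\gamma)(V(s)-E[V(s)\mid\theta])$. Given $\theta$, this is a centred 1-Lipschitz function of $R$. Taking $t=2\log(N/u)$ in Lemma 2,

$$E\sum_{s\in U}Y(s)^2\le tu+\sum_sE(Y(s)^2-t)_+\le tu+4Ne^{-t/2}\le4\Lambda.\tag{8}$$

The same bound holds with $R$ in place of $Y$.

Let $X$ equal $R$ outside $U$ and $Y$ on $U$. For fixed $(\theta,U)$, the map $R\mapsto X$ is a piecewise affine bijection. Indeed, $X$ gives $V$ on $U$. The equations (7) for $s\notin U$ are then a contraction that determines the rest of $V$, and $V$ determines $R$.

On the piece where the policy is $\pi$, the Jacobian is $(1-\gamma)^{|U|}$ times the principal minor of $(I-\gamma T^\pi)^{-1}$ on $U$. By Jacobi's identity this minor equals

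$$\det(I-\gamma T^\pi_{S\setminus U})\,/\,\det(I-\gamma T^\pi),$$

where $T^\pi_{S\setminus U}$ is the principal submatrix. This ratio is at least 1, because $-\log\det(I-\gamma G)=\sum_{j\ge1}\gamma^j\operatorname{tr}(G^j)/j$ for substochastic $G$, and deleting states cannot increase these traces. Therefore

$$h(X\mid O,\theta)\ge h(R\mid O,\theta)-\Lambda'.$$

Build a twin by coupling $X$ and $X'$ as in Lemma 1, and use bars for averages of the twins. At each $s\notin U$, the observed action is the first maximizer in (7) for both twins. So $\bar V$ satisfies (7) outside $U$ with reward $\bar X$ and cost $\bar c$, with the same first maximizers. On $U$, the vector $\bar V$ is determined by $(\bar X,\theta,\theta')$. By the contraction property again, $O$ is a function of $(\bar X,\theta,\theta',U)$. Hence

$$\begin{aligned}h(\bar X)\ge h(\bar X\mid\theta,\theta',U)&=h(\bar X\mid O,\theta,\theta')+H(O\mid\theta,\theta',U)\\&\ge h(R\mid O,\theta)-\Lambda'+H(O\mid\theta)-I(\theta;O)-H(U)\\&\ge h(R)-\Lambda'-I(\theta;O)-\Lambda .\end{aligned}$$

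The second line uses $I(O;\theta'\mid\theta)\le I(\theta;O)$, as in Theorem 1.

In the other direction, $E|X|^2\le N+4\Lambda$ by (8), so (1) gives

$$h(\bar X)\le\tfrac N2\log2\pi+\tfrac12E|\bar X|^2\le h(R)+2\Lambda-\tfrac18E|X-X'|^2 .$$

Thus $E|X-X'|^2\le8I(\theta;O)+24\Lambda+8\Lambda'$. By (8) for $R$ and $R'$, we also have $E|R-R'|^2\le E|X-X'|^2+16\Lambda$. The result follows from (3). □

### 5.2 Unknown Discount and Confidence

We now turn to the expert of [Ramachandran and Amir, 2007], who in state $s$ takes action $a$ with probability proportional to $e^{\alpha Q^*(s,a,R)}$. Here $Q^*(s,a,R)=R(s)+\gamma T_{s,a}\cdot V^*$. Let $\theta=(\alpha,\gamma)$ be unknown, and let $O$ be the exact table of action probabilities. Every value of $\theta$ fits this table perfectly with some reward.

Call the dynamics *revealing* if the only vectors $W$ for which $T_{s,a}\cdot W$ is independent of $a$ at every $s$ are the constant vectors. A connected deterministic gridworld with a "stay" action is revealing. Let $\Pi$ be the projection that subtracts from a vector its average over the states.

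**Theorem 5.** *Let the dynamics be revealing and the prior log-concave. Let $\theta$ be independent of $R$ and take finitely many values in $(0,\infty)\times(0,1)$. Let $\rho$ be the ratio of the largest to the smallest value of $(1-\gamma)/(\alpha\gamma)$. Then*

$$E|\Pi(R-m)|^2\le\omega\big(H(\theta)+\tfrac12\log\rho\big).$$

*Proof.* The table $O$ determines $\alpha\gamma V^*$ up to an additive constant, and conversely. We identify $O$ with the representative $W$ whose last coordinate is zero, regarded as a point of $\mathbb R^{N-1}$.

Put $\beta=1/(\alpha\gamma)$ and $\eta=1/\alpha$, and let $\pi$ be greedy for $W$. The Bellman equation becomes

$$R=\Phi_{\beta,\eta}(W,t):=(\beta I-\eta T^\pi)W+t\mathbf1,$$

where $t$ is $\beta-\eta$ times the last coordinate of $\alpha\gamma V^*$. For all $\beta>\eta>0$ the Bellman equation has a unique solution. So $\Phi_{\beta,\eta}$ is a piecewise linear bijection, with Jacobian

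$$J_{\beta,\eta}(W)=\frac{\det(\beta I-\eta T^\pi)}{\beta-\eta}.$$

The logarithm of the numerator is concave in $(\beta,\eta)$. To see this, let $G=(\beta I-\eta T^\pi)^{-1}$, which has nonnegative entries. The second derivative in a direction $(\dot\beta,\dot\eta)$ is $-\operatorname{tr}(Z^2)$, where

$$Z=G(\dot\beta I-\dot\eta T^\pi)=(\dot\eta/\eta)I+yG,\qquad y=\dot\beta-\dot\eta\beta/\eta .$$

Now $\operatorname{tr}(Z^2)=\sum_sZ_{ss}^2+y^2\sum_{s\ne s'}G_{ss'}G_{s's}\ge0$, as required.

For the denominator, the arithmetic mean of two possible values is at most $\sqrt\rho$ times their geometric mean. With bars for averages, we obtain

$$\log J_{\bar\beta,\bar\eta}\ge\tfrac12\log J_{\beta,\eta}+\tfrac12\log J_{\beta',\eta'}-\tfrac12\log\rho .$$

Build a twin by coupling $t$ and $t'$ as in Lemma 1, given $(W,\theta,\theta')$. The twins share $W$ and $\pi$, so $M=\Phi_{\bar\beta,\bar\eta}(W,\bar t)$. Changing variables,

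$$\begin{aligned}h(M)&\ge h(W\mid\theta,\theta')+h(\bar t\mid W,\theta,\theta')+E\log J_{\bar\beta,\bar\eta}\\&\ge h(W\mid\theta)-H(\theta)+h(t\mid W,\theta)+E\log J_{\beta,\eta}-\tfrac12\log\rho\\&=h(R)-H(\theta)-\tfrac12\log\rho .\end{aligned}$$

Lemma 3 and (3) now bound $\Delta$. Finally, $(O,\theta)$ determines $\Pi R$, so $E|\Pi(R-m)|^2=E|\Pi(m_\theta-m)|^2\le\Delta$. □

With a Gaussian prior, the reward is thus recovered up to an additive constant, with a bound on the total squared error that does not depend on $N$.

## 6 Limits

We first show that the class of noiseless limited experts cannot be enlarged in Theorem 1.

**Theorem 6.** *Let the vectors $\mu_b$ be distinct and the prior log-concave. Let $g$ be any rule, possibly randomized, that maps rewards to behaviours and does not agree almost surely with a noiseless limited expert. Then there is a noiseless limited expert $f$ such that, when a fair coin $\theta$ chooses between $f$ and $g$, we have $I(\theta;O)=0$ and $\Delta>0$. On $n$ independent copies of the problem governed by the same coin, $I(\theta;O)$ remains zero and $\Delta$ is multiplied by $n$.*

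*Proof.* Let $p$ be the law of $g(R)$ and $B_+$ its support. Following [Aurenhammer *et al.*, 1998], consider

$$\Psi(c)=E\max_{b\in B_+}[R\cdot\mu_b-c(b)]+\sum_{b\in B_+}p(b)c(b).$$

This function is unchanged by adding a constant to $c$. When $\min c=0$, its first term is bounded below and its second tends to infinity with $\max c$. So it has a minimizer $c$, which we extend by $+\infty$ outside $B_+$.

Let $f$ be the noiseless expert with this cost. Ties have probability zero, so $\Psi$ is differentiable, and

$$0=\partial\Psi/\partial c(b)=p(b)-\Pr(f(R)=b).$$

Hence $I(\theta;O)=0$.

Since $g$ misses the unique maximizer with positive probability,

$$E[R\cdot\mu_f-c(f)]>E[R\cdot\mu_g-c(g)].$$

The expected costs are equal, so $\sum_bp(b)\,(m_f(b)-m_g(b))\cdot\mu_b>0$. Therefore $\Delta=\frac14\sum_bp(b)|m_f(b)-m_g(b)|^2>0$. On $n$ copies the two laws of $O$ still agree, and the squared distances add. □

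In particular, Theorem 1 cannot leave $\alpha$ unknown, since $g$ could be a noisy expert. Other classes that do not contain ours may still be learnable, as Theorem 5 shows.

The following examples address the other features of our results. The first three use independent $\mathcal N(0,\sigma^2)$ rewards.

**The Gaussian bound is tight.** Take $n$ choice states, each with two actions leading to its own two absorbing states, so $N=3n$. With probability $1/2$ the expert is optimal. Otherwise its first $j\le n$ choices are forced to a uniformly random pattern, and the rest are optimal.

After any observation these two cases remain equally likely. Their posterior means differ by $\sigma\sqrt{2/\pi}$ in each of $j$ orthogonal directions. Thus $\Delta=j\sigma^2/(2\pi)$ and $I(\theta;O)=(j/2)\log2$, which gives $\Delta\ge0.45\,\sigma^2I(\theta;O)$.

**The ordinary razor fails.** Take $j=n$ in this example. Give the optimal expert length $\log4$ and each forced expert length $(n+1)\log2$. Minimizing $\ell(\theta)-\log p_\theta(O)$ always selects a forced expert. When the true expert is optimal, the squared distance to $m_{\theta^*}$ is $2n\sigma^2/\pi$, although $\ell(\theta^*)$ is constant.

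**Unobserved states have a price.** Let an observed state choose between an absorbing state and an unobserved state. The latter has actions leading to two further absorbing states $x$ and $y$, and a fair coin $\theta$ decides which action is forbidden.

The observed choice is uniform in either case. However, the posterior mean of $R(x)$ is nonzero only when $x$ is allowed. So $u$ copies with the same coin have $I(\theta;O)=0$ and $\Delta=\Omega(\sigma^2u)$, for fixed $\gamma>0$.

**Bounded covariance cannot replace log-concavity.** Take a start state of reward zero and $n$ absorbing states, where $n$ is a power of two. Let the rewards of the absorbing states form a uniformly random row of a Hadamard matrix with rows $x_0=\mathbf1,x_1,\dots,x_{n-1}$. The covariance is at most $I$.

Choose $v$ with $v\cdot x_j=j$. For small $\epsilon>0$, let action $b\in\{0,\dots,n\}$ lead to the distribution $\mathbf1/n+\epsilon bv$. Under reward $x_j$, its value is $\epsilon'bj$ plus a term independent of $b$, where $\epsilon'=\epsilon\gamma/(1-\gamma)$ and $\gamma>0$. The costs $\epsilon'b^2/2$ and $\epsilon'(b-1)^2/2$ make a noiseless expert choose $j$ and $j+1$ respectively. A fair coin between these two costs gives $\Delta=(n-1)/2$.

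## 7 Related Work

The Bayesian formulation, and planning with the posterior mean, are due to [Ramachandran and Amir, 2007]. Our noisy expert has the form used by [Ziebart *et al.*, 2008]. [Evans *et al.*, 2016] infer particular biases jointly with preferences. [Shah *et al.*, 2019] learn a planner experimentally, assuming either tasks with known rewards or near-optimality. We know of no earlier bound on the price of an arbitrary unknown cost from a single draw of the reward.

Our results are consistent with [Armstrong and Mindermann, 2018], who allow all planners and use a simplicity prior on planner–reward pairs. Their anti-rational planner is excluded by our model. Their indifferent planners remain in it, and are the forced experts of section 6.

The discount factor is not identified from choices without further restrictions [Magnac and Thesmar, 2002]. Conditions like that of section 5.2 identify state rewards when the discount is known [Cao *et al.*, 2021]. The change of variables between rewards and values is used for sampling by [Bajgar *et al.*, 2024].

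The closest ideas come from outside IRL. In econometrics, optimal transport recovers systematic payoffs from the choice probabilities of a whole population when the law of the random utilities is known [Chiong *et al.*, 2016]. For noiseless experts this is essentially the case $I(\theta;O)=0$ of Theorem 1, whereas our learner sees one choice and may never identify the cost. Inequality (6) is a discrete, Hellinger-type relative of the generalized Talagrand inequality in [Kolesnikov, 2010, section 4], which also rests on displacement convexity.

Averages of choice regions appear in the stability theory of optimal transport [Mérigot *et al.*, 2020], and [Bansil and Kitagawa, 2020] study the stability of the regions themselves. Doubling the description length, and the last step of Theorem 2, follow the method of [Barron and Cover, 1991].

## 8 Conclusions and Future Work

A correct log-concave prior on rewards can separate what an expert wants from what the expert is able to do. For fully observed experts who optimize against an independent cost, the additional error is controlled by the complexity of that cost. For Gaussian priors the bound does not depend on the size of the problem. Two questions remain open:

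1. Is the factor $\sqrt N$ necessary for uniform and Laplacian priors?
2. Can unknown costs and an unknown discount be handled together, from a bounded number of noisy actions per state?

## References

[Armstrong and Mindermann, 2018] S. Armstrong and S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. In *NeurIPS*, 2018.

[Aurenhammer *et al.*, 1998] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

[Bajgar *et al.*, 2024] O. Bajgar, A. Abate, K. Gatsis, and M. Osborne. Walking the values in Bayesian inverse reinforcement learning. In *UAI*, 2024.

[Bansil and Kitagawa, 2020] M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022, 2020.

[Barron and Cover, 1991] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.

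[Bobkov and Ledoux, 1997] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 107, 1997.

[Borell, 1974] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

[Cao *et al.*, 2021] H. Cao, S. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

[Chiong *et al.*, 2016] K. Chiong, A. Galichon, and M. Shum. Duality in dynamic discrete-choice models. *Quantitative Economics*, 7, 2016.

[Evans *et al.*, 2016] O. Evans, A. Stuhlmüller, and N. Goodman. Learning the preferences of ignorant, inconsistent agents. In *AAAI*, 2016.

[Klartag, 2023] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[Kolesnikov, 2010] A. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103, 2010.

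[Ledoux, 2001] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[Magnac and Thesmar, 2002] T. Magnac and D. Thesmar. Identifying dynamic discrete decision processes. *Econometrica*, 70, 2002.

[McCann, 1997] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

[Mérigot *et al.*, 2020] Q. Mérigot, A. Delalande, and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. In *AISTATS*, 2020.

[Ng and Russell, 2000] A. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *ICML*, 2000.

[Ramachandran and Amir, 2007] D. Ramachandran and E. Amir. Bayesian inverse reinforcement learning. In *IJCAI*, 2007.

[Russell and Subramanian, 1995] S. Russell and D. Subramanian. Provably bounded-optimal agents. *JAIR*, 2, 1995.

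[Shah *et al.*, 2019] R. Shah, N. Gundotra, P. Abbeel, and A. Dragan. On the feasibility of learning, rather than assuming, human biases for reward inference. In *ICML*, 2019.

[Villani, 2009] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[Ziebart *et al.*, 2008] B. Ziebart, A. Maas, J. A. Bagnell, and A. Dey. Maximum entropy inverse reinforcement learning. In *AAAI*, 2008.
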